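# Exact Linear Lifts and Global Observers for Kinematic Systems with Outputs of Finite Multiplicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks which sensors allow arbitrary nonlinear kinematics to be lifted to an exact finite-dimensional linear model. We consider smooth input-affine systems with at least two states and one input. If the output map is proper and its fibres have bounded total multiplicity, then a single embedding turns every system with that output into a linear system with measured coefficients. If the output has infinite multiplicity at some point, then generic dynamics have no smooth finite-dimensional synchronous model, linear or otherwise. On a compact state space these cases are exhaustive, and a generic output is of the first kind exactly when there are at least as many outputs as states. In the first case the lift loses no information. The corank of a Gramian counts the indistinguishable states with multiplicity. On any bounded shift-invariant family of signals, the Kalman–Bucy filter of the lift converges globally exponentially whenever any uniformly convergent observer with linear disturbance gain exists. We apply the theory to second order attitude kinematics measured by three coplanar accelerometer triads.

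## 1. INTRODUCTION

This paper studies when a nonlinear system has a finite-dimensional model, driven by the measurements, that reproduces all of its trajectories at once. Such models underlie many observers with global or almost global guarantees. The question is prompted by the gyro-free observer of Ng, van Goor, Mahony and Hamel [1]. They lift the second order attitude kinematics to $\mathbf{SE}(3)$ and obtain the angular acceleration from four accelerometer triads by cancelling the centripetal terms. The cancelled terms determine the angular velocity up to sign, and outputs with such a finite ambiguity have a strong consequence. For example, if $y=x^2$, then every smooth scalar equation $\dot x=f(x,u)$ can be written as $\dot x=a(u,y)+b(u,y)x$, whatever its symmetries.

Exact models have been sought in two ways. The geometric approach asks for an error that stays constant when the innovation is switched off [2]. For models driven by the input alone, van Goor and Mahony [3] proved that this forces the Lie algebra of the system to be finite-dimensional. The algebraic approach asks for coordinates, or an immersion, in which the system is linear or state-affine up to output injection [4, 5, 6]. The general immersion of [7] retains a triangular nonlinearity, and exact immersions are known for special classes such as linear systems with quadratic outputs [8]. Ortega *et al.* [9] give matching equations for an exact immersion and solve them case by case. In all such constructions the added states may be unobservable, so convergence can require more excitation than the original problem does.

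Other general designs do not give one linear model for all inputs. The transformation of [10] is for autonomous systems, and the time-varying transformations of [11, 12] depend in general on the input signal. Closest in technique is the work of Jouan and Gauthier [13]. They applied finite mappings and the preparation theorem to the map from the state to the output derivatives, obtaining nonlinear canonical forms and high-gain observers.

Here the preparation theorem is applied to the output map itself. Call an output *finite* if it is proper and its fibres have bounded total multiplicity. For smooth input-affine systems with $n\ge2$ states, $p$ outputs and at least one input, we prove the following.

- Every system with a finite output has an exact global linear lift, whose embedding and dimension depend only on the output (Theorem 3.2).
- Near a point of infinite multiplicity, generic dynamics have no synchronous model (Theorem 3.3). On compact manifolds this classifies all smooth outputs, and the generic threshold is $p\ge n$ (Corollary 3.4).
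- For finite outputs, one Gramian counts the indistinguishable states on the whole manifold, with multiplicity (Theorem 3.7).
- For finite outputs and bounded shift-invariant families of signals, the Kalman–Bucy filter of the lift is a globally exponentially convergent robust observer if and only if some robust observer exists (Theorem 4.2).
- For a planar array of three triads the lift is polynomial, and we find the exact excitation conditions for bounded motions (Theorem 5.1).

Several ingredients are classical. Representing roots by functionals on a quotient algebra is standard in polynomial algebra [14]. Lie algebraic obstructions to finite-dimensional filters appear in [15], and limiting equations are used as in [16].

Section 2 gives the definitions, Section 3 constructs and analyses the lift, and Section 4 treats the observer. Section 5 returns to attitude estimation, and Section 6 concludes.

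## 2. PROBLEM FORMULATION

Let $\mathcal M\subset\mathbb R^q$ be a closed embedded submanifold without boundary, of dimension $n\ge2$ and not necessarily compact. Consider
$$
\dot x=f(x,u)=f_0(x)+\sum_{k=1}^m u_kf_k(x),\qquad y=h(x)\in\mathbb R^p, \tag{1}
$$
with $m\geq1$, smooth $f_k$ and $h$, and bounded measurable inputs. We call $(f_0,\dots,f_m)$ the *dynamics* and write $L_f$ for the Lie derivative. Spaces of smooth maps carry the topology of locally uniform convergence of all derivatives. *Generic* means outside a meagre set.

A *synchronous model* on an open set $O\subset\mathcal M$ consists of a smooth system $\dot\eta=g(\eta,u,y)$ on a finite-dimensional manifold $\mathcal G$ and a smooth vector-valued error $e(x,\eta)$ on $O\times\mathcal G$. We require that $\mathrm D_xe$ is injective and that $e$ is constant along all joint trajectories. This is weaker than the definition in [3], since the model may use $y$ and the error need only be an immersion in $x$.

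### 2.1 Outputs of Finite Multiplicity

The *multiplicity* of $h$ at $x$ is the dimension of the ring of smooth germs at $x$ modulo the ideal generated by the components of $h-h(x)$. The output is *finite* if it is proper and there is a number $d$ such that the multiplicities on every fibre sum to at most $d$.

Let $\mathcal E=C^\infty(\mathcal M)$, let $I_y\subset\mathcal E$ be the ideal generated by the $h_i-y_i$, and put $Q_y=\mathcal E/I_y$. At a point of finite multiplicity, Nakayama's lemma shows that the local ideal contains a power of the maximal ideal. Such a point is therefore isolated in its fibre.

If a fibre has finite total multiplicity, a partition of unity identifies $Q_y$ with the direct sum of the local quotients. Polynomials then span $Q_y$, by Hermite interpolation. We regard $\ell\in Q_y^*$ as a functional on $\mathcal E$ that vanishes on $I_y$. It is a finite combination of derivatives at points of the fibre, and for all smooth $a$ and $g$,
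$$
\ell(a(h)g)=a(y)\,\ell(g). \tag{2}
$$

We use Malgrange's preparation theorem in the following form [17, Ch. IV, Theorem 3.6]. *If $h$ has finite multiplicity at $x$, then the smooth germs at $x$ form a finitely generated module over the smooth germs at $h(x)$, acting by composition with $h$.*

### 2.2 Robust Observers and Detectability

In this subsection $h$ is proper. A *record* is a pair of signals $(u,y)$, and a trajectory *explains* it if (1) holds. Let $\mathcal D$ be a uniformly bounded family of records on $[0,\infty)$, each explained by some trajectory. We assume that $\mathcal D$ is closed under forward time shifts. All explaining trajectories lie in one compact set.

The residual of an absolutely continuous curve $\xi$ in $\mathcal M$ with respect to a record is
$$
\rho_t(\xi)=\operatorname*{ess\,sup}_{[0,t]}|\dot\xi-f(\xi,u)|+\sup_{[0,t]}|h(\xi)-y| .
$$
A *robust observer* for $\mathcal D$ is any rule that assigns an estimate $\hat x:[0,\infty)\to\mathbb R^q$ to each record, with the following property. For every compact $K\subset\mathcal M$ there are a constant $C$ and a function $\beta(t)\to0$ such that
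$$
|\hat x(t)-\xi(t)|\le\beta(t)+C\rho_t(\xi) \tag{3}
$$
for all records in $\mathcal D$, all $t$ and all $\xi:[0,t]\to K$. The rule need not be finite-dimensional or continuous.

A *limit record* is a limit on $(-\infty,0]$ of shifts $(u_j,y_j)(t_j+\cdot)$, where $(u_j,y_j)\in\mathcal D$ and $t_j\to\infty$. On compact intervals, convergence is weak-$*$ for $u$ and uniform for $y$.

Since (1) is affine in $u$, its solutions and those of its variational equation depend continuously on $u$ in this topology. By the Banach–Alaoglu and Arzelà–Ascoli theorems, every such sequence of shifts has a convergent subsequence. Its limit is explained by a limit of explaining trajectories, called a *limit motion*. A diagonal argument shows that the set of limit records is sequentially compact. It is also invariant under $(u,y)\mapsto(u,y)(s+\cdot)$ for $s\le0$.

We call $\mathcal D$ *detectable* if every limit record satisfies two conditions.

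- **(D1)** Exactly one trajectory $x$ explains it.
- **(D2)** The variational equation along $x$ has no nonzero bounded solution $v$ on $(-\infty,0]$ with $\mathrm Dh(x)v\equiv0$.

## 3. LINEAR LIFT OF THE SYSTEM

### 3.1 Generators

**Lemma 3.1.**

1. *Let $h$ be finite, and suppose that the components of $\varphi\in\mathcal E^\nu$ span every $Q_y$. Then every $g\in\mathcal E$ equals $a(h)^\top\varphi$ for some smooth $a:\mathbb R^p\to\mathbb R^\nu$.*
2. *For finite $h$, such a $\varphi$ exists with $\varphi_1=1$ and $\nu=d+n+1$.*
3. *If $\mathcal M$ is compact and $h$ has finite multiplicity everywhere, then $h$ is finite.*

*Proof.* Suppose first that $h$ is proper, that the fibre over $y_0$ has finite total multiplicity, and that $\varphi$ spans $Q_{y_0}$. By the preparation theorem, the direct sum of the rings of germs at the points of this fibre is finitely generated over the germs at $y_0$. Its quotient by the maximal ideal is $Q_{y_0}$, so $\varphi$ generates it by Nakayama's lemma. By properness, every neighbourhood of the fibre contains the preimage of a neighbourhood of $y_0$. Thus for each $g$ there are an open $V\ni y_0$ and a smooth $a$ with
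$$
g=a(h)^\top\varphi\quad\text{on }h^{-1}(V). \tag{4}
$$
A partition of unity on $\mathbb R^p$ now gives part 1.

For part 2, the images in $Q_y$ of the polynomials of degree at most $k$ increase strictly with $k$ until they fill $Q_y$. Hence the vector $\psi$ of monomials of degree less than $d$ spans every $Q_y$. Given $y_0\in h(\mathcal M)$, choose a subvector $\psi'$ that is a basis of $Q_{y_0}$, of length $d_0\le d$. By (4), $\psi=G(h)\psi'$ on some $h^{-1}(V)$, where $G$ contains an identity block of size $d_0$.

Let $T$ range over the constant matrices with $d+n$ rows. The map $(x,T)\mapsto TG(h(x))$ is a submersion, and the matrices of rank less than $d_0$ have codimension at least $n+1$. So for almost every $T$, the matrix $TG(h(x))$ has rank $d_0$ throughout $h^{-1}(V)$. Then $T\psi$ spans $Q_y$ for all $y\in V$. Countably many such $V$ cover $h(\mathcal M)$, so $\varphi=(1,T\psi)$ works for almost every $T$.

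For part 3, every fibre is compact and discrete, hence finite. Choose a basis $\varphi$ of $Q_{y_0}$ and apply (4) to $1$ and to the products $x_i\varphi_j$. For $y$ near $y_0$, the span of $\varphi$ in $Q_y$ contains $1$ and is closed under multiplication by the coordinates. It therefore equals $Q_y$. Thus $\dim Q_y$ is locally bounded, and so it is bounded on the compact set $h(\mathcal M)$. ∎

### 3.2 System Lift

**Theorem 3.2.** *Let $h$ be finite, let $\varphi\in\mathcal E^\nu$ span every $Q_y$ with $\varphi_1=1$, and put*
$$
\Phi=(\varphi,h_1\varphi,\dots,h_p\varphi):\mathcal M\to\mathbb R^N,\qquad N=(p+1)\nu .
$$
*Then $\Phi$ is an embedding, and there are smooth matrix functions $S$ and $H$ on $\mathbb R^p$ with*
$$
S(h(x))\Phi(x)=x,\qquad \ker H(y)=\{\ell(\Phi):\ell\in Q_y^*\}\quad\text{for } y\in h(\mathcal M). \tag{5}
$$
*For every choice of dynamics there are smooth matrices $A_k$ with $L_{f_k}\Phi=A_k(h)\Phi$. With $A(u,y)=A_0(y)+\sum_k u_kA_k(y)$, the vector $z=\Phi(x)$ therefore satisfies*
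$$
\dot z=A(u,y)z,\qquad H(y)z=0,\qquad z_1=1,\qquad x=S(y)z. \tag{6}
$$
*One can take $N=(p+1)(d+n+1)$.*

*Proof.* Lemma 3.1, applied to the coordinates of $x$ and the entries of $L_{f_k}\Phi$, gives $S$ and $A_k$. The components of $h$ are among those of $\Phi$. Hence $x$ is a smooth function of $\Phi(x)$, and $\Phi$ is an embedding.

Let $\mathcal R$ be the space of smooth $r:\mathbb R^p\to\mathbb R^N$ with $r(h)^\top\Phi\equiv0$. By (2), every vector $\ell(\Phi)$ with $\ell\in Q_y^*$ is orthogonal to all the $r(y)$. Conversely, suppose that $z$ is orthogonal to all the $r(y)$. Then $\ell(a(h)^\top\Phi):=a(y)^\top z$ is a well-defined functional on $\mathcal E$. It vanishes on $I_y$ and satisfies $\ell(\Phi)=z$.

The space $\mathcal R$ is separable. Take a dense sequence $r_j$ and put $H=\sum_j\epsilon_jr_jr_j^\top$, with $\epsilon_j>0$ small enough for convergence in $C^\infty$. The kernel of $H(y)$ is the orthogonal complement of $\{r(y):r\in\mathcal R\}$, which proves (5). Taking $\ell$ to be evaluation at $x$ gives $H(h(x))\Phi(x)=0$. ∎

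In particular, $\dot X=A(u,y)X$ on $\mathbf{GL}(N)$ is a global synchronous model, with error $e=X^{-1}\Phi(x)$. The results below hold for any smooth $S$, $H$ and $A_k$ with the stated properties. The blocks $h_i\varphi$ are not needed for linearity, but they are used to preserve observability.

### 3.3 Necessity of Finite Multiplicity

**Theorem 3.3.** *Suppose that $h$ has infinite multiplicity at $x_0$. Then generic dynamics have no synchronous model on any neighbourhood of $x_0$.*

*Proof.* Use local coordinates with $x_0=0$ and $h(x_0)=0$.

*A formal arc in the fibre.* Let $\hat h$ be the Taylor series of $h$. By Nakayama's lemma, $\mathbb C[[x]]/\langle\hat h\rangle$ is infinite-dimensional, so it has positive Krull dimension. It therefore has a quotient that is a one-dimensional complete local domain, whose normalisation is $\mathbb C[[\tau]]$. This gives a nonzero arc $\gamma\in(\tau\mathbb C[[\tau]])^n$ with $\hat h\circ\gamma=0$. To evaluate a smooth germ *along $\gamma$* will mean to substitute $\gamma$ into its Taylor series.

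Say $\gamma_1\ne0$. The ring $\mathbb C[[\tau]]$ is a finite module over $\mathbb R[[\gamma_1]]$, so $\gamma_2$ satisfies a monic equation over that ring. Hence some nonzero real power series vanishes along $\gamma$. Choose one of least order, and realise it by a smooth function $F$ using Borel's lemma. Some partial derivative of $F$ has lower order, and so does not vanish along $\gamma$. Consequently $L_{f_0}F\ne0$ along $\gamma$ for a dense set of $f_0$.

*The constraint imposed by a model.* Let $(g,e)$ be a synchronous model with $\dim\mathcal G=r$. Fix $\eta_0$ and coordinates around it. Taking $u=0$ and $u=(1,0,\dots,0)$ shows that $e$ is annihilated by two vector fields
$$
V_k=\big(f_k(x),\,g_k(\eta,h(x))\big),\qquad k=0,1 .
$$
As in [3, Lemma 4.3], it is annihilated by their brackets. Write $\operatorname{ad}_{V_0}^jV_1=(Y_j,G_j)$, where $Y_j=\operatorname{ad}_{f_0}^jf_1$. Since $\mathrm D_xe$ is injective, there is a smooth matrix $B(x)$ such that, at $\eta=\eta_0$,
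$$
Y_j=BG_j\quad\text{for all }j. \tag{7}
$$
We have $G_0=g_1$ and
$$
G_{j+1}=L_{f_0}G_j+(\mathrm D_\eta G_j)g_0-(\mathrm D_yg_0)L_{Y_j}h-(\mathrm D_\eta g_0)G_j .
$$
By induction, $G_j$ is a universal polynomial in the derivatives of $g_0,g_1$ of order at most $j$ and the iterated Lie derivatives of $h$ of length at most $j$. Along $\gamma$, the derivatives of $g_0,g_1$ are constant, because $\hat h\circ\gamma=0$. Collect those of order at most $r$ in a vector $\alpha\in\mathbb R^D$, where $D$ depends only on $r$ and $p$.

Along $\gamma$, the $r+1$ vectors $G_0,\dots,G_r$ are linearly dependent over $\mathbb C((\tau))$. Let $G_j$ be the first that depends on its predecessors. Let $\Delta$ be a nonzero $j\times j$ minor of $(G_0,\dots,G_{j-1})$, with $\Delta=1$ if $j=0$. Cramer's rule and (7) give
$$
\Delta\,Y_j=\sum_{i<j}\Delta_iY_i\quad\text{along }\gamma, \tag{8}
$$
where $\Delta_i$ is the same minor with $G_i$ replaced by $G_j$.

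*The constraint is exceptional.* Fix $r$, $j$, the rows of the minor, and integers $s\geq 0$ and $k\geq1$. Let $\mathcal B$ be the set of dynamics for which there is an $\alpha$ with $|\alpha|\le k$ such that (8) holds and the coefficient of $\tau^s$ in $\Delta$ has modulus at least $1/k$. Countably many such sets cover all dynamics with a model. Every coefficient in (8) is polynomial in $\alpha$ and in a finite jet of the dynamics, so $\mathcal B$ is closed.

Suppose that $\mathcal B$ has an interior point. We may choose it with $L_{f_0}F\ne0$ along $\gamma$. Using a cut-off function, replace $f_1$ near $0$ by $f_1+F^jw$, where
$$
w\in\mathcal V=\operatorname{span}\{x_1^i\,\partial/\partial x_1:\ 0\le i\le D\}.
$$
The quantities $G_0,\dots,G_j$ and $Y_0,\dots,Y_{j-1}$ involve only derivatives of $f_1$ of order less than $j$. For fixed $\alpha$ they are therefore unchanged along $\gamma$, whereas $Y_j$ changes by $j!\,(L_{f_0}F)^jw$.

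Evaluation along $\gamma$ is injective on $\mathcal V$. So for each $\alpha$ with $\Delta\neq0$, at most one $w$ satisfies (8). The admissible pairs $(\alpha,w)$ form a semialgebraic set, by the Hilbert basis theorem, and its dimension is thus at most $D$. Its projection cannot contain an open subset of the $(D+1)$-dimensional space $\mathcal V$. This contradiction shows that $\mathcal B$ is nowhere dense. ∎

**Corollary 3.4.** *Let $\mathcal M$ be compact. For each smooth $h$, exactly one of the following holds.*

1. *The output is finite, and all dynamics have the linear lift (6).*
2. *The output is not finite, and generic dynamics have no synchronous model on $\mathcal M$.*

*If $p\ge n$, a generic $h$ is of the first kind. If $p<n$, every $h$ is of the second kind.*

*Proof.* The alternative follows from Lemma 3.1(3) and Theorems 3.2 and 3.3. If $p<n$, every multiplicity is infinite by Krull's height theorem.

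The genericity of finite multiplicity is due to Tougeron [18], and we recall the argument. It suffices to treat $p=n$. With $\mathfrak m$ the maximal ideal, let $\Sigma_k$ be the algebraic set of $k$-jets for which $\langle h\rangle+\mathfrak m^{k+1}$ has codimension greater than $k$. By Nakayama's lemma, these are the jets of the germs of multiplicity greater than $k$.

Adding $(x_1^{k+1},\dots,x_n^{k+1})$ to any polynomial map of degree at most $k$ gives multiplicity at most $k'=(k+1)^n$. Hence the fibres of $\Sigma_{k'}\to\Sigma_k$ are proper algebraic subsets, and $\operatorname{codim}\Sigma_{k'}>\operatorname{codim}\Sigma_k$. Once the codimension exceeds $n$, a generic $h$ avoids $\Sigma_k$ by Thom's transversality theorem. ∎

**Remark 3.5.** Finiteness of the fibres as sets is not enough. The map $h(x)=|x|^2x$ on $\mathbb R^2$ is injective, but it vanishes along $(\tau,\mathrm i\tau)$, so Theorem 3.3 applies. On the other hand, special dynamics can have lifts when $p<n$. For a unit quaternion with $\dot{\mathsf q}=\frac12\mathsf q\Omega$ and $\dot\Omega=\theta$, the single output $y=|\Omega|^2$ gives the linear equation $\ddot{\mathsf q}=\mathsf q(\theta/2-y/4)$.

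### 3.4 Observability of the Lift

From now on $h$ is finite. Consider a bounded record that is explained by some trajectory. Cut off the vector fields outside a compact neighbourhood of all the fibres $h^{-1}(y(t))$. This does not affect explaining trajectories, and it makes the flow $\Psi_{t,s}$ from time $s$ to time $t$ globally defined. Write $L_t$ for the Lie derivative along $f(\cdot,u(t))$.

**Lemma 3.6.** *Suppose that $\dot z=A(u,y)z$ and $H(y)z\equiv0$. Let $\ell_t\in Q_{y(t)}^*$ be the unique functional with $\ell_t(\Phi)=z(t)$. Then*
$$
\ell_t(g)=\ell_s(g\circ\Psi_{t,s})\quad\text{for all }g\in\mathcal E\text{ and all }s,t. \tag{9}
$$

*Proof.* Split $z=(z^0,\dots,z^p)$ according to the blocks of $\Phi$. By (2), $z^i=y_iz^0$ and $\dot z=\ell_t(L_t\Phi)$. In particular,
$$
\dot z^0=\ell_t(L_t\varphi),\qquad \dot z^i=\ell_t(\varphi L_th_i)+y_i\dot z^0 .
$$
Comparison with the derivative of $z^i=y_iz^0$ gives $\ell_t(\varphi L_th_i)=\dot y_iz^0$ almost everywhere. For $g=a(h)^\top\varphi$ we have $\ell_t(g)=a(y)^\top z^0$, and hence
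$$
\frac{\mathrm d}{\mathrm dt}\ell_t(g)=\sum_i\dot y_i\,\partial_ia(y)^\top z^0+a(y)^\top\dot z^0=\ell_t(L_tg). \tag{10}
$$

On a compact time interval, $\ell_t(g)$ is bounded for each $g$. By the Banach–Steinhaus theorem, all the $\ell_t$ are bounded by a single $C^k$ seminorm. By (10), $t\mapsto\ell_t$ is then Lipschitz with respect to a $C^{k+1}$ seminorm.

Fix $T$ and put $g_t=g\circ\Psi_{T,t}$. This curve is Lipschitz in every seminorm and satisfies $\dot g_t=-L_tg_t$. Therefore
$$
\ell_t(g_t)-\ell_s(g_s)=\int_s^t\big(\ell_\tau(L_\tau g_t)-\ell_s(L_\tau g_\tau)\big)\,\mathrm d\tau=O(|t-s|^2).
$$
So $\ell_t(g_t)$ is constant, which is (9). ∎

For a record on $[0,T]$, let $J\subset\mathcal E$ be the ideal generated by the functions $h_i\circ\Psi_{t,0}-y_i(t)$, $0\le t\le T$. Its zeros are the initial states of the explaining trajectories. Since $J\supset I_{y(0)}$, the dimension of $\mathcal E/J$ is finite. It is the number of these indistinguishable states, counted with multiplicity.

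**Theorem 3.7.** *Let $h$ be finite and let a record on $[0,T]$ be explained by a trajectory $x$. Put*
$$
\dot X=A(u,y)X,\quad X(0)=I,\qquad \Gamma=\int_0^TX^\top H(y)^\top H(y)X\,\mathrm dt .
$$
*Then $\dim\ker\Gamma=\dim\mathcal E/J$. In particular, $\operatorname{rank}\Gamma=N-1$ if and only if $x$ is the only explaining trajectory and the linearisation along it is observable on $[0,T]$. In that case $\Phi(x(0))$ is the unique vector in $\ker\Gamma$ with first entry one.*

*Proof.* The kernel of $\Gamma$ consists of the initial values of the solutions with $H(y)z\equiv0$. For such a solution, (9) shows that $\ell_0$ vanishes on $J$.

Conversely, let $\ell$ vanish on $J$ and put $\ell_t(g)=\ell(g\circ\Psi_{t,0})$. Then $\ell_t\in Q^*_{y(t)}$. By (2) and (5), $z=\ell_t(\Phi)$ satisfies $\dot z=A(u,y)z$ and $H(y)z=0$. Thus $\ell\mapsto\ell(\Phi)$ is an isomorphism from $(\mathcal E/J)^*$ to $\ker\Gamma$.

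Finally, $\dim\mathcal E/J=1$ exactly when $J$ has one zero and the differentials of its generators span the cotangent space there. The second condition is observability of the linearisation. ∎

## 4. OBSERVER DESIGN

Define $\bar H(y)z=(z_1,H(y)z)$ and $\bar y=(1,0,\dots,0)$. The constraints in (6) become the linear measurement $\bar H(y)z=\bar y$.

### 4.1 Detectability of the Lift

**Lemma 4.1.** *Let $h$ be finite and $\mathcal D$ detectable. For every limit record, the only bounded solution of $\dot z=A(u,y)z$ on $(-\infty,0]$ with $\bar H(y)z\equiv0$ is zero.*

*Proof.* Let $x$ explain the record. Consider the variational solutions along $x$ whose output vanishes on $(-\infty,0]$, and let $\mathcal N_t$ be the space of their values at time $t$. Let $\kappa(t)$ be the norm of $\mathrm D\Psi_{0,t}:\mathcal N_t\to\mathcal N_0$. We first show that $\kappa(t)\to0$ as $t\to-\infty$.

If not, there are times $t_j\to-\infty$ and such solutions $v_j$ with $|v_j(0)|=1$ and $|v_j(t_j)|$ bounded. Let $M_j$ be the maximum of $|v_j|$ on $[t_j,0]$, attained at $s_j$. If $M_j$ is bounded along a subsequence, a limit of the $v_j$ contradicts (D2). Otherwise $s_j-t_j\to\infty$, since growth is at most exponential. A subsequence of $v_j(s_j+\cdot)/M_j$ then converges to a solution that contradicts (D2) for another limit record.

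Now suppose that $z\ne0$ is bounded and satisfies the stated equations, and take $\ell_t$ from Lemma 3.6. By (9), the flow carries the support of $\ell_0$ to the support of $\ell_t$, which lies in $h^{-1}(y(t))$. Every point of the support thus lies on an explaining trajectory. By (D1), $\ell_t$ is supported at $x(t)$.

The order $k$ of $\ell_t$ is independent of $t$ by (9), and $k\ge1$ because $\ell_t(1)=z_1=0$. For functions $g_1,\dots,g_k$ vanishing at $x(t)$, set
$$
\sigma_t(\mathrm dg_1,\dots,\mathrm dg_k)=\ell_t(g_1\cdots g_k).
$$
This defines a nonzero symmetric tensor in $(T_{x(t)}\mathcal M)^{\otimes k}$, and (9) gives $\sigma_0=(\mathrm D\Psi_{0,t})^{\otimes k}\sigma_t$.

The tensor $\sigma_t$ is bounded. To see this, take the $g_i$ among the differences $x_j-x_j(t)$ of ambient coordinates. Their product is a bounded combination of fixed monomials $g$, and each $\ell_t(g)=a(y)^\top z^0$ is bounded.

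Since $\ell_t$ vanishes on $I_{y(t)}$, the contraction of $\sigma_t$ with each $\mathrm dh_i$ is zero at every time. By transport and symmetry, $\sigma_t\in\mathcal N_t^{\otimes k}$. Hence $|\sigma_0|\le\kappa(t)^k|\sigma_t|\to0$, a contradiction. ∎

### 4.2 Proposed Observer

The observer is the Kalman–Bucy filter of (6) with unit weights. Writing $A=A(u,y)$ and $\bar H=\bar H(y)$, it is
$$
\begin{aligned}
\dot{\hat z}&=A\hat z+P\bar H^\top(\bar y-\bar H\hat z), & \hat x&=S(y)\hat z,\\
\dot P&=AP+PA^\top+I-P\bar H^\top\bar HP, & P(0)&=I .
\end{aligned} \tag{11}
$$
None of its coefficients depends on the estimate.

**Theorem 4.2.** *Let $h$ be finite and let $\mathcal D$ be as in Section 2.2. The following are equivalent.*

*(a) Some robust observer exists for $\mathcal D$.*

*(b) The family $\mathcal D$ is detectable.*

*(c) There are $\epsilon,\lambda>0$, and for each compact $K\subset\mathcal M$ a constant $C$, with the following property. If (11) is driven by any measurable $(u,y)$ uniformly within $\epsilon$ of a record in $\mathcal D$, then*
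$$
|\hat x(t)-\xi(t)|\le Ce^{-\lambda t}|\hat z(0)-\Phi(\xi(0))|+C\rho_t(\xi) \tag{12}
$$
*for all $t$, all $\hat z(0)\in\mathbb R^N$ and all absolutely continuous $\xi:[0,t]\to K$.*

*Proof.* **(c) implies (a).** Take $\hat z(0)=0$.

**(a) implies (b).** Let $K$ be a compact neighbourhood of all trajectories that explain limit records. Fix a limit record, obtained from $(u_j,y_j)(t_j+\cdot)$, and fix $T>0$. By shift invariance, (3) can be applied to these shifts on $[-T,0]$. Any two curves in $K$ then satisfy
$$
|\xi(0)-\xi'(0)|\le2\beta(T)+C\big(\rho(\xi)+\rho(\xi')\big), \tag{13}
$$
where the residuals refer to the $j$th record on this interval.

Suppose that $x$ and $x'$ explain the limit record. Solve (1) with the $j$th input from $x(-T)$ and $x'(-T)$. The solutions $x_j$ and $x_j'$ converge uniformly to $x$ and $x'$, and their residuals tend to zero. Thus $|x(0)-x'(0)|\le2\beta(T)$ for all $T$. Uniqueness of solutions gives (D1).

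Next let $v$ be a variational solution with zero output and $|v|\le1$. Let $v_j$ be the variational solution along $x_j$ starting from $v(-T)$. Put $\xi_j=\pi(x_j+\delta v_j)$, where $\pi$ is the nearest-point projection onto $\mathcal M$ and $\delta>0$ is small.

The defect $\dot\xi_j-f(\xi_j,u_j)$ is a smooth function of $(x_j,v_j,u_j,\delta)$. It vanishes at $\delta=0$, and so does its $\delta$-derivative, by the variational equation. Also $v_j\to v$ uniformly and $\mathrm Dh(x)v=0$. Hence $\limsup_j\rho(\xi_j)=O(\delta^2)$, uniformly in $T$. Applying (13) to $\xi_j$ and $x_j$ gives
$$
\delta|v(0)|\le2\beta(T)+O(\delta^2).
$$
Letting $T\to\infty$ and then $\delta\to0$ yields $v=0$, which is (D2).

**(b) implies (c).** The Riccati solution is positive definite for all time, and $W=P^{-1}$ satisfies
$$
\dot W=-WA-A^\top W-W^2+\bar H^\top\bar H .
$$
If $\dot\zeta=A\zeta+w$, then
$$
\frac{\mathrm d}{\mathrm dt}\,\zeta^\top W\zeta=|w|^2+|\bar H\zeta|^2-|w-W\zeta|^2 .
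$$
This gives the classical least-squares formula
$$
v^\top W(t)v=\min_{\zeta(t)=v}\Big\{|\zeta(0)|^2+\int_0^t\big(|\dot\zeta-A\zeta|^2+|\bar H\zeta|^2\big)\,\mathrm ds\Big\}. \tag{14}
$$
The matrices $A$ and $\bar H$ are uniformly bounded. For $t\le1$ take $\zeta\equiv v$. For $t>1$ take $\zeta$ zero until $t-1$ and linear afterwards. These choices bound $W$ uniformly from above.

We claim that $W$ is also uniformly positive definite when $\epsilon$ is small. Otherwise there are signals whose distance from $\mathcal D$ tends to zero, times $t_j$, and curves $\zeta_j$ with $|\zeta_j(t_j)|=1$ whose costs in (14) tend to zero. Divide $\zeta_j$ by its maximum norm on $[0,t_j]$, attained at $s_j$. This does not increase the cost.

If $s_j$ is bounded along a subsequence, Grönwall's inequality gives $\zeta_j(s_j)\to0$, which is impossible. So $s_j\to\infty$. The curves $\zeta_j(s_j+\cdot)$ are bounded and equicontinuous. Along a subsequence, the shifted signals converge to a limit record and these curves converge to some $\zeta$ on $(-\infty,0]$ with
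$$
\dot\zeta=A\zeta,\qquad\bar H\zeta=0,\qquad|\zeta|\le1,\qquad|\zeta(0)|=1 .
$$
This contradicts Lemma 4.1 and proves the claim.

Finally put $E=\hat z-\Phi(\xi)$. Theorem 3.2 and the smoothness of $A$ and $\bar H$ give, on $[0,t]$,
$$
\dot E=(A-P\bar H^\top\bar H)E+O(\rho_t(\xi)).
$$
The Lyapunov function $\mathcal L=E^\top WE$ satisfies
$$
\dot{\mathcal L}=-|WE|^2-|\bar HE|^2+O(|E|\,\rho_t(\xi)).
$$
The two bounds on $W$ imply $|E(t)|\le Ce^{-\lambda t}|E(0)|+C\rho_t(\xi)$. Since
$$
\hat x-\xi=S(y)E+\big(S(y)-S(h(\xi))\big)\Phi(\xi),
$$
the estimate (12) follows. ∎

The estimate lies in $\mathbb R^q$ and can be projected onto $\mathcal M$ once it is close. There is therefore no conflict with the topological obstruction to global convergence of continuous observers on $\mathbf{SO}(3)$.

## 5. APPLICATION TO SECOND ORDER ATTITUDE KINEMATICS

Consider $\dot R=R\Omega^\times$ and $\dot\Omega=\theta$. The sign ambiguity of accelerometer arrays is well known [19], and the estimators in [1, 20] use four non-coplanar triads. We keep only three, at $0$, $(l,0,0)$ and $(0,l,0)$, so that the array fits on a flat board. The angular acceleration is then no longer measured directly.

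### 5.1 Measurements and Lift

For arbitrary translational motion, the readings satisfy
$$
\frac{a_1-a_0}{l}=\begin{bmatrix}-\Omega_2^2-\Omega_3^2\\ \theta_3+\Omega_1\Omega_2\\ -\theta_2+\Omega_1\Omega_3\end{bmatrix},\qquad
\frac{a_2-a_0}{l}=\begin{bmatrix}-\theta_3+\Omega_1\Omega_2\\ -\Omega_1^2-\Omega_3^2\\ \theta_1+\Omega_2\Omega_3\end{bmatrix}.
$$
Put $c=\Omega_1+\mathrm i\Omega_2$ and $w=\Omega_3$. These six signals are linearly equivalent to $c^2$, $|c|^2+2w^2$ and
$$
u=(\theta_1+\Omega_2\Omega_3,\ \theta_2-\Omega_1\Omega_3,\ \theta_3).
$$
With $\mu=u_1+\mathrm iu_2$ we obtain
$$
\dot c=\mu+\mathrm iwc,\qquad\dot w=u_3,\qquad y=(\Omega_1^2,\ \Omega_1\Omega_2,\ \Omega_2^2,\ \Omega_3^2). \tag{15}
$$
Here $y$ is a Lipschitz function of the readings, because $|c|^2=|c^2|$.

The output is proper. The total multiplicity of its fibre is four when $c\ne0$ and six when $c=0$. Every polynomial in $\Omega$ is a combination, with coefficients polynomial in $y$, of
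$$
\varphi=(1,\ \Omega_1,\ \Omega_2,\ \Omega_3,\ \Omega_1\Omega_3,\ \Omega_2\Omega_3).
$$
Thus $N=30$, and the $A_k$ are polynomial matrices obtained by reducing monomials. For example,
$$
\frac{\mathrm d}{\mathrm dt}(wc)=u_3c+\mu w+\mathrm iy_4c .
$$

For $H$, take the rows $z^i-y_iz^0$ and the four rows expressing
$$
y_2\Omega_1-y_1\Omega_2=0,\qquad y_3\Omega_1-y_2\Omega_2=0
$$
and the products of these relations with $\Omega_3$. The kernel contains every $\ell(\Phi)$. It has dimension four when $c\neq0$ and six when $c=0$, so (5) holds.

We may also measure one direction $b=R^\top\mathring b$, such as the magnetic field, or two such directions with non-collinear references. The state is then $(b,\Omega)$ or $(R,\Omega)$, with $\dot b=b\times\Omega$. The added outputs embed $S^2$ or $\mathbf{SO}(3)$, so $Q_y$ and $\varphi$ are unchanged. The lift remains polynomial, with one more block $z^i$ and its rows in $H$ for each added output component.

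### 5.2 Exact Excitation Conditions

**Theorem 5.1.** *Let $\mathcal D$ consist of the records of a family of motions that is closed under forward shifts and has uniformly bounded $\Omega$ and $\theta$. In each case below, the stated condition is necessary for a robust observer to exist, and sufficient for (11) to satisfy (12).*

1. *Array alone, with state $\Omega$. There are $T,\delta>0$ such that both $\Omega$ and $\int\mu\,\mathrm dt$ have oscillation at least $\delta$ on every time window of length $T$ of every motion.*
2. *Array and one direction, with state $(b,\Omega)$. No limit motion has $\Omega$ constant and $\Omega\times b\equiv0$.*
3. *Array and two directions, with state $(R,\Omega)$. No excitation is required.*

*Proof.* By Theorem 4.2, it suffices to find the limit motions for which (D1) or (D2) fails.

*Case 1.* We show that failure occurs exactly when $\mu\equiv0$ or $\Omega$ is constant. By compactness, excluding these limit motions is equivalent to the stated condition.

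If $\mu\equiv0$ and $c\not\equiv0$, then $(-c,w)$ explains the same record. If $\Omega$ is a nonzero constant, so does $-\Omega$. If $c\equiv0$, the variation $(\tilde c,\tilde w)=(\exp(\mathrm i\int w),0)$ violates (D2).

Conversely, let $(c',w')$ be a second explaining trajectory and put $\chi=c-c'$. Then $w-w'$ is constant, $w'^2=w^2$ and $c'^2=c^2$. There are two possibilities.

- If $w'=w$, then $\dot\chi=\mathrm iw\chi$, so $\chi$ never vanishes. Hence $c'=-c$, and adding the two equations gives $\mu\equiv0$.
- Otherwise $w'=-w$ is a nonzero constant and $\dot\chi=\mathrm iw(c+c')$. Then $\chi\dot\chi=\mathrm iw(c^2-c'^2)=0$, so $\chi$ is constant and $c'=-c$. Thus $\Omega=-\Omega'$ is constant.

A nonzero variation with zero output has $\tilde w$ constant and satisfies
$$
\dot{\tilde c}=\mathrm iw\tilde c+\mathrm ic\tilde w,\qquad c\tilde c=0,\qquad w\tilde w=0 .
$$
If $\tilde w=0$, then $\tilde c$ never vanishes, so $c\equiv0$ and $\mu\equiv0$. If $\tilde w\ne0$, then $w\equiv0$ and $\tilde c\,\dot{\tilde c}=0$. In that case $\tilde c$ is constant, and hence $\Omega\equiv0$.

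*Case 2.* The difference or variation of angular velocity must now also be parallel to $b$. If $\Omega=-\Omega'$ is constant, or if $\Omega\equiv0$, the motion is of the excluded kind.

In the remaining situations of Case 1, the difference or variation is a nonzero planar vector $\chi$ with $\dot\chi=\mathrm iw\chi$, and $c$ is a real constant multiple of $\chi$. Then $b=\pm\chi/|\chi|$, so $\dot b=\mathrm iwb$. But $\dot b=b\times\Omega=-\mathrm iwb$. Thus $w\equiv0$, and again $\Omega$ is constant and parallel to $b$.

Conversely, such a motion is indistinguishable from $(b,-\Omega)$ when $\Omega\neq0$. When $\Omega=0$, the constant variation $\tilde\Omega=b$ violates (D2).

*Case 3.* The output determines $R$, and hence $\Omega^\times=R^\top\dot R$. The same argument applies to variations. ∎

## 6. CONCLUSIONS

For smooth input-affine systems on a compact manifold of dimension at least two, finite multiplicity of the output decides whether all dynamics have an exact linear lift or generic dynamics have no synchronous model at all. For finite outputs the lift preserves observability and detectability. On bounded shift-invariant families of signals, a linear Kalman–Bucy filter therefore converges globally whenever any robust observer exists. In gyro-free attitude estimation, the centripetal signals provide such an output for the angular velocity.

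Finite outputs require $p\ge n$. For general smooth data the matrices of the lift come from an existence theorem, and the convergence rate is obtained by compactness. Effective constructions, explicit rates and numerical evaluation remain to be studied. Unknown accelerometer biases, which make the fibres of the augmented output infinite, are also not covered.

## REFERENCES

[1] Y. Ng, P. van Goor, R. Mahony and T. Hamel. Attitude observation for second order attitude kinematics. *IEEE CDC*, 2536–2542, 2019. arXiv:2104.06596.

[2] C. Lageman, J. Trumpf and R. Mahony. Gradient-like observers for invariant dynamics on a Lie group. *IEEE Trans. Automat. Control* 55, 2010.

[3] P. van Goor and R. Mahony. Synchronous models and fundamental systems in observer design. arXiv:2505.19517, 2025.

[4] A. J. Krener and A. Isidori. Linearization by output injection and nonlinear observers. *Systems Control Lett.* 3, 1983.

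[5] M. Fliess and I. Kupka. A finiteness criterion for nonlinear input-output differential systems. *SIAM J. Control Optim.* 21, 1983.

[6] P. Jouan. Immersion of nonlinear systems into linear systems modulo output injection. *SIAM J. Control Optim.* 41, 2003.

[7] G. Besançon and A. Ţiclea. An immersion-based observer design for rank-observable nonlinear systems. *IEEE Trans. Automat. Control* 52, 2007.

[8] S. Berkane, D. Theodosis, T. Hamel and D. V. Dimarogonas. State estimation for linear systems with quadratic outputs. arXiv:2312.10684, 2023.

[9] R. Ortega, A. Bobtsov, J. G. Romero and L. Fang. Immersion of general nonlinear systems into state-affine ones for the design of generalized parameter estimation-based observers: a simple algebraic procedure. arXiv:2411.10965, 2024.

[10] V. Andrieu and L. Praly. On the existence of a Kazantzis–Kravaris/Luenberger observer. *SIAM J. Control Optim.* 45, 2006.

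[11] P. Bernard and V. Andrieu. Luenberger observers for nonautonomous nonlinear systems. *IEEE Trans. Automat. Control* 64, 2019.

[12] B. Yi, L. Fang and R. Ortega. On the solvability of parameter estimation-based observers for nonlinear systems. arXiv:2603.09076, 2026.

[13] P. Jouan and J.-P. Gauthier. Finite singularities of nonlinear systems. Output stabilization, observability, and observers. *J. Dynam. Control Systems* 2, 1996.

[14] H. J. Stetter. *Numerical Polynomial Algebra*. SIAM, 2004.

[15] M. Chaleyat-Maurel and D. Michel. Des résultats de non existence de filtre de dimension finie. *Stochastics* 13, 1984.

[16] R. J. Sacker and G. R. Sell. Existence of dichotomies and invariant splittings for linear differential systems I. *J. Differential Equations* 15, 1974.

[17] M. Golubitsky and V. Guillemin. *Stable Mappings and Their Singularities*. Springer, 1973.

[18] J.-C. Tougeron. *Idéaux de fonctions différentiables*. Springer, 1972.

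[19] I. Skog, J.-O. Nilsson, P. Händel and A. Nehorai. Inertial sensor arrays, maximum likelihood, and Cramér–Rao bound. *IEEE Trans. Signal Process.* 64, 2016.

[20] M. Maynard and V. Vikas. Angular velocity estimation using non-coplanar accelerometer array. arXiv:2108.09834, 2021.
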